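# Inverse Optimal Feedback with Convex Control Penalties for Systems Polynomial in the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems with a control Lyapunov function (CLF) whose derivative is a polynomial of degree $n\ge2$ in the input. The leading part of this polynomial is assumed to be a fixed form $H$ times a function that is positive away from the origin. The Cardano-Lyapunov feedback is known to be inverse optimal for a scalar depressed cubic, but its control penalty can be nonconvex and can vanish at nonzero inputs. For every degree and every number of inputs, provided that $H$ takes a negative value, we construct a stabilizer that is continuous away from the origin, has infinite gain margin, and uniquely minimizes a cost with a strictly convex, positive definite control penalty. For a single input the design is in closed form. For $n\ge3$, or for a single input, we determine exactly which twice differentiable homogeneous penalties work for all systems with a given $H$. Without any polynomial structure, we also characterize the continuous stabilizers for which the CLF solves a Hamilton-Jacobi-Bellman equation with a convex, positive definite penalty. The Cardano-Lyapunov feedback is one of them. In infinite dimension, the minimum is attained only if closed-loop solutions exist. We verify this for a convective PDE controlled through its flow rate, and show that it fails for a dense open set of $L^2$ data when the Cardano-Lyapunov feedback is applied to the Dirichlet-actuated Burgers equation.

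## I. Introduction and Main Results

For control-affine systems, a CLF yields a feedback that is optimal for a cost in which larger inputs are more expensive. When the derivative of the CLF is a polynomial in the input, the Hamiltonian may have several wells, and its minimizer may jump between them. Belhadjoudja, Krstić, Maghenem, and Witrant [2] obtained continuous optimal feedback for two such polynomials by penalizing the square of the actuated part of the derivative. This paper obtains continuous optimal feedback with a convex penalty on the input itself, in every degree, and identifies the penalties for which this is possible.

### A. Problem Statement and Prior Work

Consider a control system with state $u$ in a normed space $X$, input $v\in\mathbb R^d$, and an equilibrium at $(u,v)=(0,0)$. Write $X_0:=X\setminus\{0\}$. Let $V:X\to[0,\infty)$ be continuous and vanish only at $0$. Solutions are measurable pairs $(u,v)$ defined on $[0,\infty)$. We assume that, along every solution, $V$ is locally absolutely continuous and
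$$\dot V=F(u,v)\quad\text{for almost every }t\text{ with }u(t)\neq0, \tag{1}$$
where $F$ is continuous on $X_0\times\mathbb R^d$. Fix $\alpha\in\mathcal K_\infty$. The stabilization goal for a feedback $\kappa$ is
$$F(u,\kappa(u))\le-\alpha(V(u)),\qquad u\in X_0. \tag{2}$$

The costs have the form
$$\mathcal J:=\int_0^\infty\big(L(u)+\rho(u,v)\big)\,dt, \tag{3}$$
where $L>0$ and $\rho\ge0$ are continuous for $u\ne0$. At the origin we always set $\kappa(0)=0$, $L(0)=\rho(0,0)=0$, and $\rho(0,v)\in(0,+\infty]$ for $v\neq0$.

We call $\kappa$ the *unique minimizer of $\mathcal J$, with value $W$,* if every solution satisfies $\mathcal J\ge W(u(0))$, with equality exactly when $v=\kappa(u)$ almost everywhere. For $W=V$, this will follow from the Hamilton-Jacobi-Bellman (HJB) relation on $X_0\times\mathbb R^d$:
$$L(u)+\rho(u,v)+F(u,v)\ge0,\quad\text{with equality if and only if }v=\kappa(u). \tag{4}$$
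For an ODE with continuous right-hand side and proper $V$, a feedback that is continuous on $X_0$ and satisfies (2) has closed-loop solutions from every state, by Peano's theorem. For a PDE, existence has to be checked separately.

The closest earlier result is [2], which builds on the stabilizers of [1]. It treats $d=1$ and
$$F=\phi(u)+\beta(u)v+v^3\qquad\text{or}\qquad F=\phi(u)+\beta(u)v-v^2, \tag{5}$$
with $\phi,\beta$ continuous and zero at the origin.

- For the cubic, [2, Theorem 1] shows that a rescaled Cardano-Lyapunov feedback $\kappa_c^*$ is the unique stabilizing minimizer of a cost with $\rho=R_c(u)(\beta+v^2)^2v^2$.
- For the quadratic, [2, Theorem 2] gives two minimizers, $\kappa_q^*$ and $\beta-\kappa_q^*$, of a cost with $\rho=R_q(u)(\beta-v)^2v^2$.

The first penalty vanishes at $v=\pm\sqrt{-\beta}$ when $\beta<0$, and the second vanishes at $v=\beta$. Thus neither is convex or positive definite in $v$ in general, and large inputs can be free of charge. We ask whether one can use $\rho=R(u)\gamma(v)$ instead, with $\gamma$ chosen in advance, and for which $\gamma$.

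Inverse optimality was introduced by Kalman [9] and developed for control-affine systems in [13, 6, 16]. In that setting, nonquadratic penalties appear in [11], and Krstić and Bhan [10] recently treated a freely prescribed convex penalty for a single input. These designs use the convexity of the Hamiltonian in the input, which is absent here. Beyond the affine case, Casti [4] compares costs that produce the same feedback, Moulay and Perruquetti [12] construct stabilizers for systems of low degree in the input, and Sassano and Astolfi [15] study optimality of single-input, input-quadratic systems. We know of no earlier classification of penalties such as Theorem 2 below.

Several of our tools are classical. They are the HJB verification argument, domination and rescaling of the CLF [16], Fujiwara's bound on polynomial roots [7], Randers' asymmetric norms [14], and exact penalization [5].

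### B. Main Results

Theorems 1 and 2 concern the structure
$$F(u,v)=b(u)\Big(H(v)+\sum_{j=0}^{n-1}a_j(u,v)\Big),\qquad n\ge2. \tag{6}$$
Here $H$ and $a_j(u,\cdot)$ are homogeneous polynomials of degrees $n$ and $j$. The function $b>0$ and the coefficients of the $a_j$ are continuous on $X_0$. With $\|a_j(u)\|:=\max_{|v|=1}|a_j(u,v)|$, define
$$s(u):=\max\Big\{\Big(\frac{\alpha(V(u))}{b(u)}\Big)^{1/n},\ \max_{0\le j<n}\|a_j(u)\|^{1/(n-j)}\Big\}. \tag{7}$$

If $d=1$ and $H$ takes a negative value, we may assume $H=-v^n$, after rescaling $b$ and, if needed, replacing $v$ by $-v$. This covers both cases in (5).

**Theorem 1.** *Suppose that (6) holds with $d=1$ and $H=-v^n$. Let*
$$\gamma_n(v):=\begin{cases}9v^{2n}&\text{if }n\text{ is even and }v<0,\\ v^{2n}&\text{otherwise.}\end{cases}$$
*Let $\kappa$ be any continuous function on $X_0$ with $\kappa\ge6s$, and set*
$$R:=-\frac{\partial_vF(u,\kappa)}{2n\kappa^{2n-1}},\qquad L:=-F(u,\kappa)-R\kappa^{2n}. \tag{8}$$
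*Then*
$$\tfrac25\,b\kappa^{-n}\le R\le\tfrac35\,b\kappa^{-n},\qquad L\ge\tfrac3{10}\,b\kappa^n\ge\alpha(V). \tag{9}$$
*Relation (4) holds with $\rho=R\gamma_n$, and $\kappa$ is the unique minimizer of $\mathcal J$, with value $V$. Moreover, $F(u,v)\le-\alpha(V)$ for all $v\ge2s(u)$. In particular, $g\kappa$ satisfies (2) for every gain $g\ge1/3$.*

We now allow any number of inputs. A *penalty of degree $p>0$* is a function $\gamma:\mathbb R^d\to[0,\infty)$ that is positive and $C^2$ away from $0$ and satisfies $\gamma(tv)=t^p\gamma(v)$ for $t\ge0$. We call $\gamma$ *adapted to $H$* if $\gamma+H$ has a unique global minimizer $e$, this minimizer is nonzero, and the Hessian of $\gamma+H$ at $e$ is positive definite.

Necessity will be tested on one polynomial ODE, with state $u=(y,z_1,z_2)\in\mathbb R^d\times\mathbb R^2$:
$$\dot u=\big(H(v)+z_1-y^\top v-\chi z_2|v|^2\big)u. \tag{10}$$
Here $\chi:=1$ if $n\ge3$ and $\chi:=0$ if $n=2$. This system has the structure (6), with $V=|u|^2/2$ and $b=|u|^2$.

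For necessity we use a weak notion of optimality that makes no assumption on the value function. An *optimal stabilizer* is a feedback, continuous on $X_0$, with the following two properties. First, $F(u,\kappa(u))<0$ on $X_0$. Second, from each initial state its closed-loop solution has finite cost, and this cost is minimal among solutions converging to $0$.

**Theorem 2.** *Let $H$ be a homogeneous polynomial of degree $n\geq2$ on $\mathbb R^d$, and let $\gamma$ be a penalty of degree $p$.*

1. *(Sufficiency.) Suppose that $\gamma$ is adapted to $H$, and let $\delta\in(0,1]$. There is a constant $K=K(H,\gamma,\delta)$ such that the following holds for every system satisfying (6) and every continuous $\sigma\ge Ks$ on $X_0$. The formulas*
$$R:=b\sigma^{n-p},\qquad \kappa:=\arg\min_v\,(R\gamma+F),\qquad L:=-\min_v\,(R\gamma+F) \tag{11}$$
*define continuous functions on $X_0$, with $L\ge\alpha(V)$ and $|\kappa|\le2|e|\sigma$. Relation (4) holds with $\rho=R\gamma$, and $\kappa$ is the unique minimizer of $\mathcal J$, with value $V$. The feedback $g\kappa$ satisfies (2) for every $g\ge\delta$.*

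2. *(Necessity.) Suppose that (10) has an optimal stabilizer for a cost with $\rho=R\gamma$, for some continuous $L,R>0$ on $X_0$. Then $p>n$, and $\gamma+H$ has a unique global minimizer, which is nonzero. If $n\ge3$ or $d=1$, then $\gamma$ is adapted to $H$.*

3. *(Existence.) Suppose that $H$ takes a negative value, and let $e_0$ minimize $H$ on the unit sphere. For all $p>n$ and $\tau\in(0,1)$, the penalty*
$$\gamma(v):=(|v|-\tau e_0^\top v)^p \tag{12}$$
*is strictly convex and adapted to $H$. If instead $H\ge0$, then (10) is not stabilizable.*

Hence, for $n\ge3$ or $d=1$, a penalty works for all systems with leading form $H$ if and only if it is adapted to $H$. Item 2 also shows that no quadratic penalty works for all such systems. Nor does any even penalty when $n$ is even, which explains the asymmetry of $\gamma_n$.

Under a growth condition, the state-dependent weight can be removed.

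**Corollary 1.** *In item 1 of Theorem 2, suppose that $s^{p-n}/b\le\psi_0(V)$, where $\psi_0\geq0$ is continuous on $(0,\infty)$ and integrable near $0$. Choose $\psi:=1+K^{p-n}\psi_0$ and $\sigma:=(b\,\psi(V))^{1/(p-n)}$. Then $\kappa$ is the unique minimizer of*
$$\int_0^\infty\big(\psi(V)L(u)+\gamma(v)\big)\,dt,$$
*with value $\int_0^{V}\psi(r)\,dr$.*

The last theorem starts from a given feedback and needs no polynomial structure.

**Theorem 3.** *Suppose that $\nabla_vF$ exists and is continuous on $X_0\times\mathbb R^d$. Let $\kappa$ be continuous on $X_0$ and satisfy (2). The following are equivalent.*

1. *Relation (4) holds for some continuous $L>0$ and some continuous $\rho$ that is convex and positive definite in $v$.*
2. *At every $u$ with $\kappa(u)\ne0$,*
$$\inf_{0\le t<1}\frac{F(u,t\kappa(u))-F(u,\kappa(u))}{1-t}>0. \tag{13}$$

*In that case $L$ and $\rho$ can be chosen so that $L\ge\alpha(V)/2$ and $\kappa$ is the unique minimizer of $\mathcal J$, with value $V$.*

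**Remark 1.** Under the hypotheses (5) of [2], the results strengthen that paper in three ways.

1. The feedback of Theorem 1 with $\kappa=6s$ is continuous on all of $X$ and vanishes at the origin. It has a guaranteed gain margin, and its penalty is strictly convex and positive definite. The minimizer is unique in the quadratic case as well.

2. Optimality holds among all solutions, whether or not they converge to the origin.

3. The feedbacks of [2] themselves satisfy (13). For $u\neq0$, the feedback $\kappa_c^*$ is the only real root of a cubic $v^3+\beta v+Q$ with $Q>0$. So $\kappa_c^*=-k$ with $k>0$ and $k^3+\beta k=Q$, and the quotient in (13) equals $(1+t+t^2)k^3+\beta k\ge Q$. Each of the two quadratic feedbacks satisfies $\kappa^2-\beta\kappa>0$, and the quotient equals $(1+t)\kappa^2-\beta\kappa$. Therefore each of the three is the unique minimizer of a cost with a convex, positive definite penalty.

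The penalty built in Theorem 3 depends on the feedback and is generally not differentiable. The functions $\gamma$ in Theorems 1 and 2 are fixed in advance.

**Remark 2.** Theorem 3 also handles a state-dependent leading form. Suppose that $F(u,\cdot)$ is a polynomial of degree $n\ge2$ with continuous coefficients, whose leading form is negative at a vector $e(u)$ that depends continuously on $u\in X_0$. Theorem 1, applied to $t\mapsto F(u,te(u))$, gives a scalar feedback $k$. By the implication $1\Rightarrow2$, the feedback $ke$ satisfies (13). Theorem 3 then makes it optimal among all $\mathbb R^d$-valued inputs.

### C. Examples

**Example 1 (Depressed cubic with a quartic penalty).** Let $F=\phi+\beta v+v^3$. The smallest integer degree allowed by Theorem 2 is $p=4$, and it admits a closed form. For $m\ge2$, set
$$k:=m\Big(\sqrt{|\beta|}+\sqrt[3]{|\phi|+\alpha(V)}\Big),\qquad R:=\frac{3k^2+\beta}{4k^3},\qquad L:=\frac{k^3+3\beta k}{4}-\phi .$$
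Expanding both sides gives
$$L+Rv^4+F=(v+k)^2\big(Rv^2+(1-2kR)v+3k^2R-2k\big).$$
Since $k^2>4|\beta|$, we have $4kR>11/4>1+\sqrt3$. Hence the discriminant $1+4kR-8k^2R^2$ of the last factor is negative, and (4) holds with $\kappa=-k$.

With $q:=|\phi|+\alpha(V)$, we have $k\ge2q^{1/3}$ and $k^2-3|\beta|\ge4q^{2/3}$. So $L\ge2q-\phi\ge\alpha(V)$. By Lemma 1 below, $v=-k$ is the unique minimizer of $\int_0^\infty(L+Rv^4)\,dt$.

**Example 2 (Two inputs).** Let $H=-v_1^3-\mu v_1v_2^2$ with $\mu\ge0$, and let $p>3$. In polar coordinates, $|v|^p$ is adapted exactly when $H$ has a unique, negative, nondegenerate minimum on the unit circle. On the circle,
$$-H=\mu\cos\vartheta+(1-\mu)\cos^3\vartheta .$$
The minimizer of $H$ is unique and nondegenerate for $\mu<3/2$, unique but degenerate for $\mu=3/2$, and not unique for $\mu>3/2$. Thus $|v|^p$ works for all systems with this leading form if and only if $\mu<3/2$. The penalty (12) works for every $\mu$.

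**Example 3 (A PDE with convection, controlled by its flow rate).** Consider
$$u_t=(\epsilon+v^2)u_{xx}-vu_x-(u^2)_x+\mu u+u^3,\qquad u(0)=0,\quad u_x(1)=0,$$
with $\epsilon>0$ and $\mu\in\mathbb R$. The flow rate $v$ enters the diffusivity quadratically, as in Taylor dispersion.

Let $\|\cdot\|$ be the $L^2(0,1)$ norm. Take $X:=\{u\in H^1(0,1):u(0)=0\}$, $V:=\|u\|^2/2$, and $\alpha(V):=V$. Along strong solutions, (6) holds with $H=-v^2$, $b=\|u_x\|^2$, and
$$a_1=-\frac{u(1)^2}{2b}\,v,\qquad a_0=-\epsilon+\frac1b\Big(\mu\|u\|^2+\int_0^1u^4dx-\frac23u(1)^3\Big).$$
We have $\|u\|^2\le\|u\|_\infty^2\le b$ and $|u(1)|^3\le3\int_0^1 u^2|u_x|\,dx\le3\|u\|b$. Hence $\|a_1\|\le1/2$ and $|a_0|\le\epsilon+|\mu|+(1+\|u\|)^2$. Theorem 1 therefore applies to
$$\kappa(u):=6\big(1+\sqrt{\epsilon+|\mu|}+\|u\|\big),\qquad u\neq0 .$$

The closed loop is globally well posed in $X$. The value of $v$ at $u=0$ does not affect the equation, so we may use the same formula there. The time change $dt'=(\epsilon+\kappa^2)\,dt$ gives
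$$u_{t'}=u_{xx}+N(u),\qquad N(u):=\frac{-\kappa u_x-2uu_x+\mu u+u^3}{\epsilon+\kappa^2}.$$
The map $N:X\to L^2$ is Lipschitz on bounded sets. So there is a unique local solution, which continues as long as $b$ stays bounded [8, Section 3.3].

By (8), (9), and $\kappa^2\ge\epsilon$, we have $dV/dt'\le-b/3$. Thus $\|u\|$ is nonincreasing and $\int b\,dt'\le3V(u|_{t=0})$. Also,
$$\frac{db}{dt'}=-2\|u_{xx}\|^2-2\langle u_{xx},N\rangle\le\tfrac12\|N\|^2\le C(1+b)b,$$
where $C$ depends only on $\epsilon$, $\mu$, and the initial $L^2$ norm. It follows that $\log(1+b)$ is bounded, so the solution is global in $t'$. It is global in $t$ because $\kappa$ is bounded. The minimum of the cost is therefore attained from every initial state in $X$.

## II. Proof of the Main Results

### A. Two Lemmas

The first lemma passes from the HJB relation to optimality. The second gives a converse for systems that move along rays.

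**Lemma 1.** *Let $\psi\ge1$ be continuous on $(0,\infty)$ and integrable near $0$, and let $\Psi(r):=\int_0^r\psi$. Suppose that $L\ge\alpha(V)/2$ and that (4) holds with $\psi(V)F$ in place of $F$. Then $\kappa$ is the unique minimizer of $\mathcal J$, with value $\Psi(V)$.*

*Proof.* Take a solution, and let $T\in[0,\infty]$ be the first time at which $V$ vanishes. Write $\mathcal H:=L+\rho+\psi(V)F\ge0$. For $t<T$,
$$\int_0^t(L+\rho)=\Psi(V(u(0)))-\Psi(V(u(t)))+\int_0^t\mathcal H. \tag{14}$$
Suppose that $\mathcal J<\infty$ and $T>0$. Then $V(u(t_k))\to0$ for some sequence $t_k\uparrow T$. This follows from continuity if $T<\infty$, and from $L\ge\alpha(V)/2$ if $T=\infty$. Hence
$$\mathcal J=\Psi(V(u(0)))+\int_0^T\mathcal H+\int_T^\infty(L+\rho),$$
and this identity is trivial when $T=0$. It gives the lower bound on $\mathcal J$. It also shows that equality forces $v=\kappa(u)$ almost everywhere.

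Conversely, let $v=\kappa(u)$ almost everywhere. Then $\dot V<0$ almost everywhere on $\{V>0\}$, and $\dot V=0$ almost everywhere on $\{V=0\}$. So $(u,v)=(0,0)$ almost everywhere after $T$, and (14) gives $\mathcal J\le\Psi(V(u(0)))$. ∎

**Lemma 2.** *Consider $\dot u=G(u,v)u$ in a Euclidean space, with $G$ a scalar polynomial and $V=|u|^2/2$. If $\kappa$ is an optimal stabilizer for (3), there is a continuous $\lambda>0$ on $X_0$ such that*
$$L(u)+\rho(u,v)+\lambda(u)F(u,v)\ge0\quad\text{for all }v,\text{ with equality at }v=\kappa(u).$$

*Proof.* Write $\ell:=L+\rho$, and set $\lambda(u):=-\ell(u,\kappa(u))/F(u,\kappa(u))$. This gives the equality.

The closed-loop solution from $u_0\neq0$ stays on the ray through $u_0$, and $V$ decreases strictly to $0$ along it. Using $V$ as the variable of integration, its cost is
$$W(u_0)=\int_0^{V(u_0)}\lambda\big(\sqrt{2r}\,u_0/|u_0|\big)\,dr<\infty .$$
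Now apply a constant input $v$ on a short interval $[0,t_1]$, and $\kappa$ afterwards. The state stays on the same ray, so $\dot W=\lambda F(u,v)$ on $[0,t_1]$. The total cost is
$$W(u_0)+\int_0^{t_1}\big(\ell(u,v)+\lambda(u)F(u,v)\big)\,dt .$$
By optimality, the integral is nonnegative. Divide by $t_1$ and let $t_1\downarrow0$. ∎

### B. Proof of Theorem 1

We first prove the decay inequality, and then show that the stationary point $\kappa$ of the Hamiltonian is its only global minimizer. Write $a_j(u,v)=a_jv^j$.

*Step 1. The Feedback Is Stabilizing.* Let $v\ge2s$. By (7), $|a_j|v^j\le2^{j-n}v^n$ and $\alpha(V)/b\le2^{-n}v^n$. Since $\sum_{j<n}2^{j-n}+2^{-n}=1$, we obtain
$$\sum_{j<n}|a_j|v^j+\frac{\alpha(V)}b\le v^n. \tag{15}$$
This gives $F(u,v)\le-\alpha(V)$.

*Step 2. Optimality.* Fix $u\ne0$, and put $v=\kappa w$ and $c_j:=a_j\kappa^{j-n}$. Then $|c_j|\le6^{j-n}$, so
$$\sum_{j<n}|c_j|<\frac15,\qquad\text{and}\qquad\sum_{j<n}|c_j||w|^{j-n}<1\ \text{ for }|w|\ge\frac13. \tag{16}$$
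We have $R\gamma_n(v)+F(u,v)=b\kappa^nh(w)$, where
$$h(w):=\theta\gamma_n(w)-w^n+\sum_{j<n}c_jw^j,\qquad\theta:=\frac{R\kappa^n}b=\frac12-\sum_{j<n}\frac j{2n}c_j .$$
The choice of $R$ gives $h'(1)=0$. By (16), $2/5<\theta<3/5$ and
$$h(1)=-\frac12+\sum_{j<n}\Big(1-\frac j{2n}\Big)c_j<-\frac3{10}.$$
Since $L=-b\kappa^nh(1)$ and $b\kappa^n\ge36\,\alpha(V)$, this proves (9).

It remains to show that $h(w)>h(1)$ for $w\ne1$. There are three regions.

- For $w\ge1/3$, (16) and $0\le j(2n-j)\le n^2$ give
$$\big(w^{1-2n}h'(w)\big)'=w^{-n-1}\Big(n^2-\sum_{j<n}j(2n-j)c_jw^{j-n}\Big)>0 .$$
Hence $h'<0$ on $[1/3,1)$ and $h'>0$ on $(1,\infty)$.

- For $|w|\le1/3$,
$$h(w)\ge-3^{-n}\Big(1+\sum_{j<n}2^{j-n}\Big)>-\frac29>h(1).$$

- For $w\le-1/3$ and $n$ odd, (16) gives $h(w)>0$. For $w\le-1/3$ and $n$ even, it gives
$$h(w)\ge\frac{18}5w^{2n}-2w^n\ge-\frac5{18}>h(1).$$

Thus (4) holds, and Lemma 1 with $\psi=1$ completes the proof. ∎

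### C. Proof of Theorem 2 and Corollary 1

Write $f:=\gamma+H$. We begin with an observation that is used in both directions. Suppose that $r>0$ and that $r\gamma+H$ attains a negative global minimum at a point $e$. On the ray $te$, this function equals $A_1t^p-A_2t^n$, where $0<A_1<A_2$. Stationarity at $t=1$ gives $pA_1=nA_2$. Therefore
$$p>n,\qquad\frac{d^2}{dt^2}\Big|_{t=1}(r\gamma+H)(te)=pA_1(p-n)>0. \tag{17}$$

*Step 1. The Minimizer Persists under Perturbation.* Let $\gamma$ be adapted. Then $c:=-f(e)/2>0$, because $f(0)=0$ and $e\neq0$ is the unique minimizer. Choose a closed ball $B$ centered at $e$, of radius less than $|e|$, on which $f\le-c$ and $\nabla^2f$ is positive definite.

For a polynomial $P=\sum_{j<n}P_j$, with $P_j$ homogeneous of degree $j$, put $\|P\|:=\max_j\max_{|w|=1}|P_j(w)|$. Since $p>n$, there is a closed ball $B'\supset B$ outside which $f+P>0$ whenever $\|P\|\le1$. On the compact set $B'\setminus\operatorname{int}B$, the function $f-f(e)$ is bounded below by a positive constant. Moreover, $P\to0$ in $C^2(B')$ as $\|P\|\to0$.

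Hence there is $\eta\in(0,1]$ such that, for $\|P\|\le\eta$:

- $f(e)+P(e)\le-c$;
- all global minimizers of $f+P$ lie in $B$;
- $f+P$ is strictly convex on $B$.

So $f+P$ has a unique global minimizer $w(P)\in B$. It depends continuously on $P$, by uniqueness and the compactness of $B$. Decrease $\eta$ if necessary, and define $K$, so that
$$\eta\sum_{j<n}\delta^{j-n}(2|e|)^j\le\frac c2,\qquad K:=\max\Big\{\frac1\eta,\ \frac1\delta\Big(\frac2c\Big)^{1/n}\Big\}. \tag{18}$$

*Step 2. Stabilization and Optimality.* Let $P_u(w):=\sum_{j<n}\sigma^{j-n}a_j(u,w)$. Since $\sigma\ge Ks$ and $K\geq1$, we have $\|P_u\|\le1/K\le\eta$ and $b\sigma^n\ge K^n\alpha(V)$. By homogeneity,
$$R\gamma(\sigma w)+F(u,\sigma w)=b\sigma^n\big(f(w)+P_u(w)\big).$$
Therefore $\kappa=\sigma w(P_u)$ is well defined and continuous, and $|\kappa|\le2|e|\sigma$. Likewise, $L$ is continuous and $L\ge cb\sigma^n\ge\alpha(V)$. Relation (4) holds by (11), and Lemma 1 gives optimality.

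Let $w=w(P_u)$ and $g\ge\delta$. We have $H(w)\le f(w)\le-c$, and (18) gives $|P_u(gw)|\le g^nc/2$. Thus
$$F(u,g\kappa)=b\sigma^n\big(g^nH(w)+P_u(gw)\big)\le-\frac c2\,\delta^nb\sigma^n\le-\alpha(V).$$
This proves item 1.

In Corollary 1, the stated choice gives $\sigma\ge Ks$ and $R=1/\psi(V)$. Multiplying (4) by $\psi(V)$ and applying Lemma 1 proves the corollary.

*Step 3. A Unique Minimizer Is Necessary.* Let $\kappa$ be an optimal stabilizer for (10). Take $\lambda$ from Lemma 2, and set $\tilde R:=R/(\lambda|u|^2)$. At the state $u=(y,1,z)$, the vector $\kappa(u)$ minimizes
$$v\mapsto\tilde R(u)\gamma(v)+H(v)+1-y^\top v-\chi z|v|^2,$$
and the minimum is $-L/(\lambda|u|^2)<0$. Taking $y=0$ and $z=0$, we see that $\tilde R\gamma+H$ has a negative global minimum. So $p>n$ by (17).

Put $\sigma:=\tilde R^{-1/(p-n)}$ and $\omega(y,z):=\kappa/\sigma$, both evaluated at $(y,1,z)$. The map $\omega$ is continuous, and $\omega(y,z)$ is a global minimizer of
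$$w\mapsto f(w)-\sigma^{1-n}y^\top w-\chi\sigma^{2-n}z|w|^2. \tag{19}$$
In particular, $f$ attains a negative global minimum at $\omega(0,0)$.

Let $e$ be any global minimizer of $f$. Then $e\ne0$ and $\nabla f(e)=0$. For $z=0$ and $y\ne0$, the gradient of (19) at $e$ is nonzero, so $e$ does not minimize (19). Consequently,
$$\sigma^{1-n}y^\top\big(\omega(y,0)-e\big)>f(\omega(y,0))-f(e)\ge0. \tag{20}$$
Take $y=t\xi$ with $\xi\neq0$, divide by $t\sigma^{1-n}$, and let $t\downarrow0$. We get $\xi^\top(\omega(0,0)-e)\ge0$ for every $\xi$. Hence $e=\omega(0,0)$, and the minimizer of $f$ is unique.

*Step 4. Nondegeneracy Is Necessary.* If $d=1$, then $f''(e)>0$ by (17).

Now let $n\ge3$, so that $\chi=1$. By (20), continuity, and compactness of the unit sphere, there is $z>0$ such that
$$y^\top\big(\omega(y,z)-e\big)>0\qquad\text{for all }|y|=1 .$$
A continuous vector field on the closed unit ball that points outward on the boundary has a zero, by Brouwer's theorem. So $\omega(y,z)=e$ for some $y$. For this pair $(y,z)$, the point $e$ minimizes (19), and the second-order necessary condition gives
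$$\nabla^2f(e)\succeq2\sigma^{2-n}zI\succ0 .$$
This proves item 2.

*Step 5. Adapted Penalties Exist.* The function $|v|-\tau e_0^\top v$ is positive definite and convex. Its convexity inequality is strict for two points that do not lie on a common ray from $0$. Along each ray, its $p$-th power is strictly convex. Hence (12) is a strictly convex penalty.

Let $h_0:=-H(e_0)>0$ and $\zeta(r):=(1-\tau)^pr^p-h_0r^n$. On $[0,\infty)$, the function $\zeta$ has a unique minimizer $r_*>0$, with $\zeta(r_*)<0$ and $\zeta''(r_*)>0$. For $v\ne0$, we have $H(v)\ge-h_0|v|^n$ and
$$|v|-\tau e_0^\top v=|v|\Big(1-\tau+\frac\tau2\Big|\frac v{|v|}-e_0\Big|^2\Big).$$
By convexity of the $p$-th power,
$$f(v)\ge\zeta(|v|)+\frac{p\tau(1-\tau)^{p-1}}2\,|v|^p\Big|\frac v{|v|}-e_0\Big|^2,$$
with equality at $e:=r_*e_0$. So $e$ is the unique minimizer, and $f(v)-f(e)\ge c'|v-e|^2$ near $e$ for some $c'>0$. The Hessian at $e$ is therefore positive definite.

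Finally, suppose that $H\ge0$. The solution of (10) starting from $(0,1,0)$ keeps $y=0$ and $z_2=0$. It satisfies $\dot z_1\ge z_1^2$ for every input, so it cannot converge to $0$. ∎

### D. Proof of Theorem 3

We omit the argument $u$ where possible.

*Step 1. Necessity.* Relation (4), convexity, and $\rho(0)=0$ give, for $0\le t<1$,
$$F(t\kappa)-F(\kappa)\ge\rho(\kappa)-\rho(t\kappa)\ge(1-t)\rho(\kappa).$$
Since $\rho(\kappa)>0$ when $\kappa\neq0$, (13) follows.

*Step 2. Construction of the Penalty.* Assume (13). The quotient in (13) equals
$$D(u,t):=-\int_0^1\kappa^\top\nabla_vF\big(u,(t+\xi(1-t))\kappa\big)\,d\xi,$$
which is continuous on $X_0\times[0,1]$. Define
$$r:=\frac12\min\Big\{-F(\kappa),\ \min_{t\in[0,1]}D(u,t)\Big\},\qquad L:=-F(\kappa)-r\ge\frac{\alpha(V)}2 .$$
The function $r$ is continuous. It is positive where $\kappa\ne0$ and zero where $\kappa=0$. Next, set
$$\Gamma(u,a):=\int_0^a\Big(1+\max_{|w|\le|\kappa|+\xi}|\nabla_vF(u,w)|\Big)d\xi,\qquad a\ge0,$$
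$$\rho(u,v):=\min_{t\in[0,1]}\big\{rt+\Gamma(u,|v-t\kappa|)\big\}. \tag{21}$$
Both functions are continuous. Since $\Gamma(u,\cdot)$ is convex and increasing, the expression in braces is jointly convex in $(t,v)$. Hence $\rho$ is convex in $v$.

Taking $t=0$ gives $\rho(0)=0$. Conversely, if $\rho(v)=0$, then $v=t\kappa$ and $rt=0$ for some $t$, which forces $v=0$. So $\rho$ is positive definite in $v$.

*Step 3. Optimality.* Let $t$ attain the minimum in (21). Integrating $\nabla_vF$ along the segment from $t\kappa$ to $v$ gives
$$F(v)+\Gamma(|v-t\kappa|)\ge F(t\kappa)+|v-t\kappa| .$$
The definition of $r$ gives $F(t\kappa)\ge F(\kappa)+2r(1-t)$. Therefore
$$L+\rho(v)+F(v)\ge r(1-t)+|v-t\kappa|\ge0 .$$
The middle expression vanishes only if $v=\kappa$. At $v=\kappa$, the choice $t=1$ in (21) gives $\rho(\kappa)\le r$, so the left-hand side is zero. This proves (4), and Lemma 1 completes the proof. ∎

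## III. Two Limits of the Approach

### A. A Vanishing Leading Coefficient

The hypothesis on the leading term in (6) cannot be replaced by continuous stabilizability, even in degree two. Consider the scalar system $\dot u=G(u,v)u$, with
$$G(u,v):=(u-1)(2-u)+(u-2)v+(u-1)(u-3)v^2 .$$

**Proposition 1.** *The feedback $v=\min\{|u|,1\}$ makes the origin globally asymptotically stable. However, the system has no optimal stabilizer for any cost (3) with $\rho(u,0)=0$.*

*Proof.* We have $G(u,1)=-1$ for all $u$. For $|u|<1$, the function $G(u,\cdot)$ is convex and $G(u,0)<0$, so $G(u,|u|)<0$. This proves the first claim.

Suppose that $\kappa$ is an optimal stabilizer. Lemma 2 with $v=0$ gives $G(u,\kappa)\le G(u,0)$, that is,
$$\kappa\,\big[(u-2)+(u-1)(u-3)\kappa\big]\le0. \tag{22}$$
Since $G(1,v)=-v$, we have $\kappa(1)>0$. Since $G(u,0)\ge0$ on $[1,2]$, the feedback has no zero on that interval. By (22), $\kappa(3)\le0$. So the first zero $u_*$ of $\kappa$ after $1$ lies in $(2,3]$. Just to the left of $u_*$, both factors in (22) are positive, which is a contradiction. ∎

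### B. Dirichlet Actuation

The motivating example of [2] is
$$u_t=\epsilon u_{xx}-(u^2)_x+\mathcal R(u),\qquad x\in(0,1), \tag{23}$$
with $u(0)=v$, $u(1)=0$, and $V=\frac34\|u\|^2$. Along regular solutions, the cubic structure in (5) holds with
$$\phi(u)=\tfrac32\big(\langle u,\mathcal R(u)\rangle-\epsilon\|u_x\|^2\big).$$
Closed-loop existence is not established in [1, 2]; see also the discussion in [3]. The next result shows that it cannot be taken for granted. We set $\phi:=-\infty$ outside $H^1(0,1)$.

**Proposition 2.** *Let $\mathcal R:L^2(0,1)\to L^2(0,1)$ be continuous. There is a dense open set $\mathcal O\subset L^2(0,1)$ with the following property. Whatever its boundary values, no distributional solution $u\in C([0,\infty);L^2)$ of (23) starting in $\mathcal O$ has $V$ locally absolutely continuous on $(0,\infty)$ and*
$$\dot V\le\phi(u)-\alpha(V)\quad\text{almost everywhere.} \tag{24}$$

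*Proof.* Fix a nonzero $z\in C_c^\infty(0,1)$. Testing (23) against $z$ gives
$$\frac32\frac d{dt}\langle u,z\rangle=M(u):=\frac32\big(\epsilon\langle u,z''\rangle+\langle u^2,z'\rangle+\langle\mathcal R(u),z\rangle\big).$$
The functional $M$ is continuous on $L^2$, and $M(z)=\phi(z)$. If (24) holds, then $E:=\frac34\|u-z\|^2$ satisfies
$$\dot E\le\phi(u)-\alpha(V(u))-M(u).$$
The right-hand side is upper semicontinuous on $L^2$, and it equals $-\alpha(V(z))<0$ at $u=z$. It is therefore at most $-\alpha(V(z))/2$ on some open ball centered at $z$.

A solution starting in this ball cannot leave it, because $E$ decreases there. So $E$ becomes negative in finite time, which is impossible. The union of these balls over all $z$ is open and dense. ∎

Regular closed-loop solutions under the Cardano-Lyapunov feedback of [2] satisfy (24). By (15), so do those under the feedback of Theorem 1. Neither closed loop has a global solution, regular for $t>0$, starting in $\mathcal O$. This does not contradict the abstract theorems, which concern the solutions that exist. Proposition 2 says nothing about data outside $\mathcal O$, such as those that a compatibility condition might select.

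## IV. Conclusion

For CLF derivatives of the form (6) whose leading form takes a negative value, continuous inverse optimal feedback exists with a strictly convex, positive definite control penalty and infinite gain margin. This holds in every degree $n\geq2$ and for any number of inputs. For $n\ge3$ or a single input, the homogeneous penalties that work for all such systems are exactly those adapted to the leading form. For a given feedback, the existence of a convex, positive definite penalty satisfying the HJB relation is decided by the one-dimensional test (13).

Two questions remain open here. The first is whether the Hessian condition is necessary when $n=2$ and $d\ge2$. The second is which functional should replace the $L^2$ norm in a well-posed optimal design for the Dirichlet-actuated equation (23).
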